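# Sequential Information Design with Persistent Private Information: Learning to Persuade at Every History

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov persuasion process (MPP), the sender's private information is drawn afresh at every step. We study the episodic model in which it persists. The sender privately observes a controlled Markov chain with unknown dynamics, and myopic receivers, whose utilities she knows, form their beliefs from the entire public record. We show that she can achieve $\tilde O(\sqrt T)$ regret while, with high probability, being exactly persuasive at every history of every episode.

We assume finitely many actions and public states, and one of two margin conditions. The first extends the usual regularity condition for MPPs. The second does not restrict the dynamics at all, and it holds with some positive margin for almost every finite table of receiver utilities.

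With a finite set $\Omega$ of hidden outcomes, the regret is $\tilde O(|\Omega|\sqrt T)$, up to polynomial factors in the horizon, the number of actions and the inverse margin. This dependence on $|\Omega|$ and $T$ is optimal. With linear dynamics and sender utilities, $\Omega$ may be infinite and the regret is polynomial in the feature dimension. These guarantees are statistical. For finite $\Omega$ we also give a polynomial-time reduction from learning to planning.

## 1 Introduction

A platform that advises its users usually knows things that stay true for a while: a road is blocked, a seller is unreliable, demand has moved across town. Each recommendation leaks part of this knowledge, and later users can read the leak from the public record. The trade-off between persuading now and saving information for later is the subject of dynamic persuasion in economics [7, 16]. That literature takes the law of the hidden process as known.

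Wu et al. [17] introduced Markov persuasion processes and showed that a sender can learn an unknown environment without ever making an unpersuasive recommendation. Their model avoids the trade-off above. Its private outcome is independent of the past, so each receiver starts from a prior that earlier recommendations cannot affect. We ask whether such learning is still possible when private information persists.

The difficulty is that a receiver's belief is now the output of a filter run on the true dynamics. There are exponentially many histories, most of them never observed, and persuasiveness is a conditional statement about each one. An estimate that is accurate in total variation can be badly wrong after conditioning. Wu et al. show that robustness to an error $\epsilon$ in the prior costs $O(H\epsilon)$ over horizon $H$, when their regularity parameters are constant. We show that with persistence, robustness to an error of $2^{-\Omega(H)}$ can cost a constant.

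### 1.1 Our Results and Contributions

Let $T$ be the number of episodes, $\mathcal A$ the finite action set and $\mathcal S$ the finite set of public states. The sender knows the receivers' utilities, and one of the two margin conditions of Section 4.1 holds with parameter $\sigma$. We call an algorithm *always persuasive* if, with high probability, all its policies are persuasive at all histories.

1. **Finite outcome spaces (Theorem 1).** An always persuasive algorithm has regret $\tilde O(H^4|\Omega|\sqrt{|\mathcal A|T}/\sigma)$. A variant that loses a further factor $H^3/\sigma$ runs in polynomial time, apart from solving one planning problem per episode.
2. **Linear models (Theorem 2).** With known $d$-dimensional features and arbitrary $\Omega$, an always persuasive algorithm has regret $\tilde O(H^4|\mathcal S||\mathcal A|d^{3/2}(d+|\mathcal A|)\sqrt T/\sigma)$.
3. **A lower bound (Theorem 3).** Always persuasive algorithms incur regret $\Omega(\min\{T,|\Omega|\sqrt T\})$, even with two actions, constant $\sigma$ and $H=\Theta(\log|\Omega|)$. In ordinary reinforcement learning the dependence is $\sqrt{|\Omega|T}$ [2].
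4. **A few refusals remove this cost (Theorem 4).** Suppose the dynamics ignore actions and lie in a finite class $\mathcal P$, and the sender's utility is known. Then expected regret $\tilde O(H^2\sqrt{T\log|\mathcal P|}/\sigma)$ is achievable while, with high probability, at most $\log_2|\mathcal P|$ receivers disobey.

No mixing or observability assumption is needed. Our second margin condition allows static and absorbing outcomes, and actions that are optimal only under uncertainty. Unlike [17], we do not treat contexts or infinitely many public states, and we do not claim that planning is efficient.

Two ideas drive the upper bounds. The first is a *guard*, which repairs the incentives at one step without changing the beliefs on the branch where play continues. Repairs therefore do not compound. The second is a *certificate*, which bounds the filtering error separately at every history in such a way that the exponentially many bounds have a small sum.

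### 1.2 Related Work

**Dynamic Bayesian persuasion.** Ely [7] and Renault, Solan and Vieille [16] extend Bayesian persuasion [12] to a known hidden Markov chain that actions do not affect. Our results cover the finite-horizon, two-action versions of their models whenever no outcome leaves the receiver indifferent. Iyer, Xu and Zu [10] study a known controlled chain whose history receivers see with a lag.

**Learning to persuade.** Zu, Iyer and Xu [18] introduced robustness to an unknown prior, and Wu et al. [17] combined it with optimism. We take from these papers the goal of exact persuasiveness and the idea of mixing in truthful advice. Later work treats unknown receiver rewards [3] or unknown receiver beliefs [14], with outcomes drawn afresh. Gan et al. [8] obtain $\tilde O(T^{2/3})$ regret with a far-sighted agent and approximate incentives, assuming that hidden information is published after each step. Bernasconi et al. [4] study a far-sighted receiver in an explicitly given tree, where they show that exact persuasiveness is unattainable. We know of no earlier regret bound polynomial in the horizon for our model.

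**Efficient reinforcement learning.** We use known sets as in R-max [5], the linear model and covering argument of Jin et al. [11], and entropy regularization [15]. A learner who sees the hidden states can estimate expected rewards in a partially observed process [13]. Persuasiveness requires more, since it concerns each history separately.

## 2 Preliminaries

We use two standard facts.

**(F1)** If $Y_t\in[0,c]$ is an adapted sequence, then with probability at least $1-p$,
$$\textstyle\sum_{t\le T}\mathbb E[Y_t\mid\text{past}]\le2\sum_{t\le T}Y_t+2c\log(1/p).$$
Indeed, $\exp\big(\sum_t(\mathbb E[Y_t\mid \text{past}]/2-Y_t)/c\big)$ is a supermartingale.

**(F2)** [1] Let $\psi_t\in\mathbb R^d$ be predictable with $\|\psi_t\|\le1$, and let $\Gamma_t=I+\sum_{i<t}\psi_i\psi_i^\top$. Then $\sum_{t\le T}\|\psi_t\|_{\Gamma_t^{-1}}\le\sqrt{2dT\log(1+T)}$. Let $\zeta_t$ be martingale differences, each conditionally confined to an interval of length 2. Then with probability at least $1-p$, for all $t\le T$,
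$$\textstyle\big\|\sum_{i<t}\psi_i\zeta_i\big\|^2_{\Gamma_t^{-1}}\le d\log(1+T)+2\log(1/p).$$

## 3 Markov Persuasion Processes with Persistent Outcomes

### 3.1 The Model

Outcomes lie in a standard Borel space $\Omega$. A known map $s:\Omega\to\mathcal S$ gives the public part of an outcome, called the *state*. Write $x_h=(\omega_h,a_h)$, and let $x_0$ be a fixed initial symbol. A *model* $P$ consists of kernels $P_h$ and sender utilities $v^P_h:\Omega\times\mathcal A\to[0,1]$. The receivers' utilities are $u_h:\Omega\times\mathcal A\to[0,1]$.

The sender commits to a signaling policy, and each step $h\in[H]$ proceeds as follows.

> 1. Nature draws $\omega_h\sim P_h(\cdot\mid x_{h-1})$. The sender sees $\omega_h$, and $s_h=s(\omega_h)$ becomes public.
> 2. The sender sends a public message, which includes a recommended action.
> 3. A new receiver sees all states, messages and actions of the episode so far. Knowing $P$ and the policy, he takes an action $a_h$ that maximizes his expected $u_h$. He obeys the recommendation if it is optimal.
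> 4. The sender collects and observes $v_h^P(x_h)$.

A policy is *persuasive* under $P$ if the recommendation is optimal at every history of positive probability. The tabular MPP of [17] is the case in which the private part of $\omega_h$ is independent of its public part and of the past.

### 3.2 The Linear Version

A model is *linear* if, for a known feature map $\psi$ with values in the unit ball of $\mathbb R^d$,
$$P_h(\cdot\mid x)=\langle\psi(x),M_h(\cdot)\rangle,\qquad v^P_h(x)=\langle\psi(x),\gamma_h\rangle .$$
The vectors of signed measures $M_h$ and the vectors $\gamma_h$ are unknown. As usual, we assume $\|\gamma_h\|\le\sqrt d$, and $\|\int f\,dM_h\|\le\sqrt d$ whenever $|f|\le1$. The utilities $u_h$ need not be linear.

### 3.3 Optimal Signaling Policies

A *history* of length $h$ is a sequence $\tau=(s_1,a_1,\dots,s_h,a_h)$, and $\tau_j$ denotes its prefix of length $j$. A *base policy* sends only a recommendation, drawn from $\pi_h(\cdot\mid\tau_{h-1},\omega_h)$.

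For any model $Q$ and policy $\pi$, let $\mathbb E^\pi_Q$ denote expectation when all receivers obey. Put $J_Q(\pi)=\mathbb E_Q^\pi\sum_hv_h^Q(x_h)$.

**Lemma 1.** For any policy, played against best-responding receivers, some persuasive base policy induces the same law of $(\tau_h,x_h)$ for every $h$.

*Proof.* Let $\pi_h$ be the conditional law of $a_h$ given $(\tau_{h-1},\omega_h)$. The laws agree by induction and the Markov property. The action $a_h$ is optimal given information that determines $\tau_h$, so it is optimal given $\tau_h$. ∎

The sender's optimal value $V^*$ is thus the supremum of $J_P$ over persuasive base policies.

Let $\Delta_h^{a'}(\omega,a)=u_h(\omega,a)-u_h(\omega,a')$. We drop the index $h$ when it is clear. For a base policy $\pi$ and a history $\tau$ of length $h$, define
$$Q[\tau;f]=\mathbb E_Q^\pi\big[f(x_h)\mathbf 1\{\text{the history is }\tau\}\big],\qquad \operatorname{Vio}_Q(\pi)=\sum_{1\le|\tau|\le H}\max_{a'}\big(-Q[\tau;\Delta^{a'}]\big).$$
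Each term of the sum is nonnegative, and $\pi$ is persuasive under $Q$ exactly when $\operatorname{Vio}_Q(\pi)=0$.

## 4 Reinforcement Learning and the Guard

### 4.1 Setups and Benchmarks

The sender knows $u$ but not the true model $P$. In each episode $t\in[T]$ she commits to a policy based on her past observations. If its value against best-responding receivers is $V^t$, her regret is $\operatorname{Reg}(T)=\sum_t(V^*-V^t)$. Every term is nonnegative by Lemma 1.

**Margin conditions.** Some margin is needed even without persistence [17]. We assume that one of the following holds, and that the sender knows which one and knows $\sigma\in(0,1]$.

- **(R) Regularity.** Let $\mathcal W_{h,a}$ be the set of outcomes at which $a$ beats every other action by at least $D$ at step $h$. For all $h,x,s,a$,
$$P_h\big(\mathcal W_{h,a}\cap\{s(\omega)=s\}\mid x\big)\ge p_0\,P_h\big(s(\omega)=s\mid x\big).$$
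We set $\sigma=p_0D$.
- **(N) Nondegeneracy.** For all $h,a$ and every distribution $\mu$ on $\Omega$ with $\min_{a'}\mathbb E_\mu\Delta_h^{a'}(\omega,a)\ge-\sigma$, there is a function $\chi:\Omega\to[0,1]$ with $\mathbb E_\mu[\chi(\omega)\Delta_h^{a'}(\omega,a)]\ge\sigma$ for all $a'\ne a$.

In a tabular MPP, (R) is the $(p_0,D)$-regularity of [17]. Condition (N) says that whenever an action is nearly optimal, some further signal makes it strictly optimal. It involves only $u$.

**Proposition 1.**

(a) If $|\mathcal A|=2$ and the two utilities differ by at least $D$ at every step and outcome, then (N) holds with $\sigma=D/3$.

(b) If $u_h(\omega,a)$ depends on $\omega$ only through a finite type, then for Lebesgue-almost every utility table, (N) holds with some $\sigma>0$.

The function $\chi$ can be taken from a small family. For a distribution $q$ on $\mathcal A$, let $\chi_q$ be $\sum_{a'}q_{a'}\Delta^{a'}/\sigma$, clipped to $[0,1]$.

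**Lemma 2.** In the situation of (N), some $q$ satisfies $\mathbb E_\mu[(\chi_q\Delta^{a'})(\omega,a)]\ge\sigma/2$ for all $a'\neq a$.

### 4.2 Algorithm: Optimistic Planning with a Pessimistic Guard

The guard takes a reference model $Q$, a base policy $\pi$, a number $\kappa\ge1$, and *widths* $w_0,\dots,w_H\geq 0$. The width $w_h(x)$ measures the uncertainty about $v_h(x)$ and $P_{h+1}(\cdot\mid x)$. Set
$$\alpha=\frac1{2\kappa H},\qquad K_h=\{x:w_h(x)\le\alpha\},\qquad \bar w_h=w_h\mathbf 1_{K_h},\qquad B=\sum_{h=0}^H\min\{1,w_h(x_h)\}.$$
We call the pairs in $K_h$ *known*. Define $Q_K[\tau;f]$ like $Q[\tau;f]$, with the extra factor $\mathbf 1\{x_j\in K_j\text{ for all }j<h\}$. For the empty history, $Q_K[\varnothing;f]=f(x_0)$.

**Certificates.** Let $\mathcal F_h$ consist of the functions
$$1,\qquad \Delta^{a'},\qquad \chi_q\Delta^{a'},\qquad \mathbf 1_{K_h^c},\qquad \bar w_h/\alpha,\qquad v_h^Q,$$
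over all $a'$ and $q$. All of them are bounded by 1 in absolute value.

A *$\kappa$-certificate* for $(P,Q,\pi)$ is a family of numbers $e_j(\tau)\ge0$, for $0\le j<|\tau|$, with sums $e(\tau)=\sum_je_j(\tau)$, such that:

- **(C1)** $|P_K[\tau;f]-Q_K[\tau;f]|\le e(\tau)$ for every nonempty $\tau$ and every $f\in\mathcal F_{|\tau|}$.
- **(C2)** For all $j<h$ and every $\tau'$ of length $j$, the sum of $e_j(\tau)$ over the length-$h$ extensions $\tau$ of $\tau'$ is at most $\kappa\,Q_K[\tau';\bar w_j]$.

**Pessimism.** Partition the nonempty histories into *cells*. Under (N), each history is its own cell. Under (R), a cell consists of the $|\mathcal A|$ histories that differ only in their last action. For a cell $C$, let $e(C)=\sum_{\tau\in C}e(\tau)$ and
$$m(C)=\sum_{\tau\in C}Q_K[\tau;1],\qquad z(C)=e(C)+\sum_{\tau\in C}\max_{a'}\big(-Q_K[\tau;\Delta^{a'}]\big),\qquad \delta(C)=\min\Big\{1,\frac{4z(C)}{\sigma m(C)}\Big\}.$$
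If $m(C)=0$, set $\delta(C)=1$. Write $\delta(\tau)=\delta(C)$ for $\tau\in C$.

Under (N) we also need a function $\chi_\tau$. If $\delta(\tau)=1$, take $\chi_\tau=0$. Otherwise $z<\sigma m/4$, so Lemma 2 applies to the distribution $Q_K[\tau;\cdot]/m$. It gives $\chi_\tau=\chi_q$ with
$$Q_K[\tau;\chi_\tau\Delta^{a'}]\ge\sigma m/2\qquad\text{for all }a'\ne a_h.\tag{1}$$

Let $a_h^*(\omega)$ maximize $u_h(\omega,\cdot)$. The *guarded policy* $\hat\pi$ has two modes. In *truthful mode* it recommends $a_h^*(\omega_h)$ and attaches a public flag, for the rest of the episode. It starts in *normal mode* if $x_0\in K_0$, and in truthful mode otherwise.

> **A step in normal mode.** Draw $a\sim\pi_h(\cdot\mid\tau_{h-1},\omega_h)$ and put $\tau=(\tau_{h-1},s_h,a)$.
>
> With probability $1-\delta(\tau)$, recommend $a$ without a flag. Stay in normal mode if and only if $(\omega_h,a)\in K_h$.
>
> With probability $\delta(\tau)$, make a *correction* and use truthful mode from the next step on.
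> - Under (R), the correction recommends $a_h^*(\omega_h)$ without a flag.
> - Under (N), it recommends $a$ without a flag with probability $\chi_\tau(\omega_h,a)$. Otherwise it recommends $a_h^*(\omega_h)$ with a flag.

A correction improves the current receiver's incentive to obey. The next receiver sees from the flag whether normal mode has continued. Since $\delta(\tau)$ depends only on the public history, the absence of corrections tells him nothing about the outcome.

**Optimism.** The learning algorithm uses a class $\Pi$ of base policies.

> **Algorithm 1.** In each episode:
> 1. Build a confidence set $\mathcal C$ of models, and widths $w_h$, from past data.
> 2. Choose $Q\in\mathcal C$ and $\pi\in\Pi$ to maximize $J_Q(\pi)$ within $1/T$, subject to $\operatorname{Vio}_Q(\pi)\le1/T$. If there is no such pair, use truthful mode throughout.
> 3. Run $\hat\pi$, with the certificate of Lemma 4 (tabular case) or Lemma 8 (linear case).

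### 4.3 Warm-up: The Tabular Case

Let $\Omega$ be finite, fix $\xi\in(0,1)$, and put $\iota=\log(4|\Omega|^2|\mathcal A|HT/\xi)$. Let $n_h(x)$ count the earlier episodes with $x_h=x$, and let $\hat P_{h+1}(\cdot\mid x)$ be the empirical kernel.

The set $\mathcal C$ contains the models $Q$ that match the observed utilities and satisfy, at all visited pairs $x$ and all $\omega$,
$$\Big|\sqrt{Q_{h+1}(\omega\mid x)}-\sqrt{\hat P_{h+1}(\omega\mid x)}\Big|\le\sqrt{\iota/n_h(x)}.$$
Take $w_h(x)=6\sqrt{|\Omega|\iota/n_h(x)}$, which is infinite at unvisited pairs. Take $\kappa=2$, and let $\Pi$ contain all base policies.

**Theorem 1.** Let $\Omega$ be finite and assume (R) or (N).

(a) With probability at least $1-\xi$, all $T$ policies of Algorithm 1 are persuasive and
$$\operatorname{Reg}(T)=O\big(H^4|\Omega|\sqrt{|\mathcal A|T\iota}\,/\sigma\big).$$

(b) A variant has the same guarantee with regret $O(H^7|\Omega|\sqrt{|\mathcal A|T\iota}/\sigma^2)$. In each episode it asks for an optimal persuasive base policy of one known model, and queries that policy along the realized history. Its remaining work is polynomially many arithmetic operations and polynomial-size linear programs.

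## 5 No-Regret Learning in General Models

### 5.1 Linear Models

Put $\iota=\log(2dHT|\mathcal S||\mathcal A|/(\sigma\xi))$, $\kappa=2d|\mathcal S||\mathcal A|$ and $\beta=c(d+|\mathcal A|)\sqrt\iota$, where $c$ is a large absolute constant.

**Widths.** In episode $t$, let $\Gamma_h=I+\sum_{i<t}\psi(x_h^i)\psi(x_h^i)^\top$. Round the entries of $\Gamma_h^{-1}$ to multiples of $1/(dT)$ and add $I/T$. The result $G_h$ satisfies $\Gamma_h^{-1}\preceq G_h\preceq\Gamma_h^{-1}+2I/T$. It lies in a fixed family $\mathcal G$ of at most $(2dT+1)^{d^2}$ positive definite matrices. Set $w_h(x)=2\beta\|\psi(x)\|_{G_h}$.

**Policies.** A *softmax rule* at step $h$ has the form
$$\phi(a\mid\omega)\propto\exp\Big(\langle\psi(\omega,a),\theta_a\rangle+\sum_{a'}\theta_{a,a'}\Delta_h^{a'}(\omega,a)\Big),$$
with all coordinates of $\theta$ at most $5\sqrt dH^3T^2|\mathcal A|$ in absolute value. The class $\Pi$ consists of the base policies that use some softmax rule at each $(\tau_{h-1},s_h)$.

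**Confidence set.** A *test* at step $h$ is a function
$$g(\omega)=\mathbf 1\{s(\omega)=s\}\,\phi(a\mid\omega)\,f(\omega,a),$$
where $s\in\mathcal S$, $a\in\mathcal A$, $\phi$ is a softmax rule, and $f$ is one of the following:

- $1$, $\Delta^{a'}$ or $\chi_q\Delta^{a'}$;
- $\mathbf 1_{K^c}$ or $w\mathbf 1_K/\alpha$, where the width $w$ and its known set $K$ come from a matrix in $\mathcal G$;
- $\mathbf 1_K\langle\psi,y\rangle$ for any $y\in\mathbb R^d$ that makes this function at most 1 in absolute value, where $K$ is such a known set or all of $\Omega\times\mathcal A$.

The set $\mathcal C$ contains the linear models that match the observed utilities and satisfy, for every $h$ and every test $g$,
$$\Big\|\int g\,dM_h-\Gamma_{h-1}^{-1}\sum_{i<t}\psi(x_{h-1}^i)g(\omega_h^i)\Big\|_{\Gamma_{h-1}}\le\beta .$$

**Theorem 2.** Let $P$ be linear and assume (R) or (N). With probability at least $1-\xi$, all $T$ policies of Algorithm 1 are persuasive and
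$$\operatorname{Reg}(T)=O\big(H^4|\mathcal S||\mathcal A|\,d^{3/2}(d+|\mathcal A|)\,\iota\sqrt T/\sigma\big).$$

The measures $M_h$ are nonparametric, and the algorithm does not need to estimate them in total variation.

### 5.2 The Price of Never Being Disobeyed

Call a model *exogenous* if its kernels do not depend on actions.

**Theorem 3.** For every $k\ge1$ and $T$, there is a class of $4^k+1$ exogenous models with $|\Omega|=2^{k+3}$, $H=2k+1$ and $|\mathcal S|=|\mathcal A|=2$. They share known utilities and satisfy both (R) and (N) with $\sigma=1/4$. Suppose that on each model of the class, all $T$ policies of an algorithm are persuasive with probability at least $0.9$. Then on some model,
$$\mathbb E\operatorname{Reg}(T)\ge\min\{T/20,\ |\Omega|\sqrt T/320\}.$$

For these parameters, Theorems 1(a) and 3 match up to logarithmic factors. On the same class, tolerating $O(k)$ refusals replaces the factor $2^k$ by a polynomial in $k$.

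**Theorem 4.** Let $P$ belong to a known finite class $\mathcal P$ of exogenous models with a common sender utility, and assume (R) or (N). There is an algorithm with
$$\mathbb E\operatorname{Reg}(T)=O\big(H^2\sqrt{T\log(2|\mathcal P|T)}/\sigma\big)$$
such that, with probability at least $1-1/T$, at most $\log_2|\mathcal P|$ receivers ever disobey.

## 6 Main Proofs and Technical Highlights

### 6.1 Proofs of Theorems 1 and 2

The following four lemmas are proved in the appendix. Put $\Lambda=32\kappa H^3/\sigma$.

**Lemma 3 (Guard).** Let $P,Q$ be models with $|v_h^P-v_h^Q|\le w_h$. Assume (N), or (R) for $P$. If the guard uses a $\kappa$-certificate for $(P,Q,\pi)$, then $\hat\pi$ is persuasive under $P$ and
$$J_Q(\pi)\le J_P(\hat\pi)+\frac{4H}\sigma\operatorname{Vio}_Q(\pi)+\Lambda\,\mathbb E_P^{\hat\pi}[B].$$

The last expectation is under the guarded policy. The guard may cut exploration short, but its loss is charged to uncertainty that it actually visits.

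**Lemma 4 (Tabular certificate).** In the tabular case, with probability at least $1-\xi/2$, the true model lies in $\mathcal C$ in every episode. Given $Q\in\mathcal C$ and a base policy $\pi$, a single family $e$ is a 2-certificate for $(P,Q,\pi)$ for all $P\in\mathcal C$. It satisfies (C1) for every $f$ with $|f|\le1$, and $e(\tau)$ is computed by two forward recursions.

**Lemma 5 (Softmax rules suffice).** For a linear model $P$, some $\pi\in\Pi$ has $J_P(\pi)\ge V^*-1/T$ and $\operatorname{Vio}_P(\pi)\le1/T$.

**Lemma 6 (Confidence set).** In the linear case, with probability at least $1-\xi/2$, the true model lies in $\mathcal C$ in every episode. Any $P,Q\in\mathcal C$ satisfy $|v_h^P-v_h^Q|\le w_h$ and, for every test $g$,
$$\Big|\int g\,d(P_h-Q_h)(\cdot\mid x)\Big|\le w_{h-1}(x).$$

*Proof of Theorems 1(a) and 2.* Work on the event that $P\in\mathcal C$ in every episode. Lemma 4, or Lemma 8 below, supplies a valid certificate. By Lemma 3, every policy is persuasive.

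The pair chosen in Step 2 has $J_Q(\pi)\ge V^*-2/T$, by Lemma 1 or Lemma 5. Apply Lemma 3 and then (F1). Outside a further event of probability $\xi/2$,
$$\operatorname{Reg}(T)\le2+\frac{4H}\sigma+2\Lambda\Big(\sum_tB^t+(H+1)\log\frac2\xi\Big),$$
where $B^t$ is the realized value of $B$ in episode $t$.

In the tabular case, a pair visited $n$ times at step $h$ contributes at most $13\sqrt{|\Omega|\iota n}$. By Cauchy–Schwarz,
$$\textstyle\sum_tB^t\le13(H+1)|\Omega|\sqrt{|\mathcal A|T\iota}.$$
In the linear case, (F2) and $G_h\preceq\Gamma_h^{-1}+2I/T$ give
$$\textstyle\sum_tB^t\le2\beta(H+1)\big(\sqrt{2dT\log(1+T)}+\sqrt{2T}\big).$$
Substituting $\kappa$ and $\beta$ gives both bounds. ∎

*Proof of Theorem 1(b).* Replace Step 2 as follows. Pick any $Q\in\mathcal C$, and require it to satisfy (R) if that is the assumed condition. This is a linear feasibility problem, and we use truthful mode if it is infeasible. Let $\pi$ maximize $J_Q(\pi)+\Lambda\mathbb E_Q^\pi[B]$ among the base policies that are persuasive under $Q$. This is ordinary planning with utility $v_h^Q+\Lambda\min\{1,w_h\}$.

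Suppose $P\in\mathcal C$, and let $\pi^*$ be any base policy that is persuasive under $P$. Lemma 3, with $P$ and $Q$ exchanged, turns $\pi^*$ into a policy that is persuasive under $Q$ and whose objective is at least $J_P(\pi^*)$. By Lemma 1,
$$V^*\le J_Q(\pi)+\Lambda\mathbb E_Q^\pi[B].$$

Now apply Lemma 3 to $(P,Q,\pi)$ twice: once as stated, and once with sender utility $\min\{1,w_h\}$ in both models. The guard is the same in both cases, so
$$J_Q(\pi)\le J_P(\hat\pi)+\Lambda\mathbb E_P^{\hat\pi}[B],\qquad \mathbb E_Q^\pi[B]\le(1+\Lambda)\mathbb E_P^{\hat\pi}[B].$$
The regret of the episode is at most $(2\Lambda+\Lambda^2)\mathbb E_P^{\hat\pi}[B]$, and we sum as before.

Along the realized history, $Q_K$ and $e$ come from forward recursions. Since (C1) holds for all $|f|\le 1$, any solution $\chi_\tau$ of the linear system (1) with values in $[0,1]$ will do. ∎

### 6.2 Certifying Exponentially Many Beliefs

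Bounding the filtering error step by step, separately at each history, can lose a constant factor at every step. We avoid this by treating a whole stretch between two estimation errors at once. The tool is the following elementary fact. In the language of [9], it says that a channel of rank $d$ has maximal leakage at most $\log d$.

**Lemma 7.** Let $f_1,\dots,f_n$ be nonnegative functions in a linear space of dimension at most $d$, with $\sum_lf_l\le1$. Then $\sum_l\sup f_l\le d$.

*Proof.* Take any points $y_1,\dots,y_n$. The matrix $(f_l(y_k))_{k,l}$ is substochastic and has rank at most $d$. It therefore has at most $d$ nonzero eigenvalues, each of modulus at most 1. Hence its trace $\sum_lf_l(y_l)$ is at most $d$. ∎

**Lemma 8 (Linear certificate).** Given $Q\in\mathcal C$ and $\pi\in\Pi$, a single family $e$ is a $2d|\mathcal S||\mathcal A|$-certificate for $(P,Q,\pi)$ for all $P\in\mathcal C$.

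*Proof.* Fix $\tau$ of length $h$. For $i\in[h]$, define the positive operator
$$(\mathsf Q_if)(x)=\mathbf 1_{K_{i-1}}(x)\int\mathbf 1\{s(\omega)=s_i\}\,\pi_i(a_i\mid\tau_{i-1},\omega)\,f(\omega,a_i)\,Q_i(d\omega\mid x),$$
and define $\mathsf P_i$ likewise. Then $Q_K[\tau_j;f]=(\mathsf Q_1\cdots\mathsf Q_jf)(x_0)$.

For $i\le j$, let $\ell_{i,j}=\|\mathsf Q_{i+1}\cdots\mathsf Q_j1\|_\infty$, so that $\ell_{i,i}=1$. This number depends on $\tau$ only through $\tau_j$. Define
$$U_h=1,\qquad U_i=\ell_{i,h}+\alpha\sum_{j=i}^{h-1}\ell_{i,j}U_{j+1},\qquad e_j(\tau)=Q_K[\tau_j;\bar w_j]\,U_{j+1}.$$

*Proof of (C1).* Take $f\in\mathcal F_h$ and put $f_i=\mathsf P_{i+1}\cdots\mathsf P_hf$. Telescoping gives
$$f_i=\mathsf Q_{i+1}\cdots\mathsf Q_hf+\sum_{j=i}^{h-1}\mathsf Q_{i+1}\cdots\mathsf Q_j(\mathsf P_{j+1}-\mathsf Q_{j+1})f_{j+1}.\tag{2}$$
We show by downward induction on $i\ge1$ that
$$\|f_i\|_\infty\le U_i\qquad\text{and}\qquad|(\mathsf P_i-\mathsf Q_i)f_i|\le\bar w_{i-1}U_i.\tag{3}$$

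For $i=h$, the integrand in $\mathsf P_hf$ is a test, so Lemma 6 gives (3).

For $i<h$, the first bound follows from (2), the induction hypothesis and $\bar w_j\le\alpha$. Since $P$ is linear, $f_i=\mathbf 1_{K_i}\langle\psi,y\rangle$ for some $y$. So, unless $f_i=0$, the integrand in $\mathsf P_i(f_i/\|f_i\|_\infty)$ is again a test. Lemma 6 now gives the second bound. Thus the error is relative to $f_i$, however small $f_i$ may be.

Evaluating (2) with $i=0$ at $x_0$, and using (3), gives (C1).

*Proof of (C2).* Fix a prefix $\tau_i$ and let $j>i$. As $\tau_j$ ranges over the extensions of $\tau_i$, the functions $\mathsf Q_{i+1}\cdots\mathsf Q_j1$ are nonnegative and sum to at most 1. They lie in the span of the $d$ coordinates of $\mathbf 1_{K_i}\psi$. By Lemma 7, the numbers $\ell_{i,j}$ sum to at most $d$. The same bound is trivial for $j=i$.

Let $N=|\mathcal S||\mathcal A|$. We claim that $U_i$ sums to at most $2d$ over the length-$h$ extensions of any $\tau_i$. This is clear for $i=h$. For $i<h$, sum the term $\ell_{i,j}U_{j+1}$ first over the steps after $j+1$, then over the $N$ choices at step $j+1$, and then over steps $i+1,\dots,j$. By induction the total is at most
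$$d+\alpha H\cdot d\cdot N\cdot2d\le2d,$$
because $\alpha=1/(4dNH)$.

Hence $U_{j+1}$ sums to at most $2dN=\kappa$ over the extensions of $\tau_j$. This is (C2). ∎

## 7 Conclusion

Under either margin condition, a sender can learn to manage persistent private information at the $\sqrt T$ rate and, with high probability, never be disobeyed. For generic finite utilities this needs no assumption on the dynamics. Three questions remain open here: the right power of $d$ in the linear case, which lies between $1$ and $5/2$; which classes admit efficient planning; and whether the receivers' utilities can be learned at the same time.

## Appendix A: Omitted Proofs

### A.1 Proofs of Proposition 1 and Lemma 2

*Proposition 1(a).* Let $\Delta$ be the advantage of $a$ over the other action, and take $\chi=\mathbf 1\{\Delta>0\}$. Then
$$\mathbb E[\chi\Delta]=(\mathbb E|\Delta|+\mathbb E\Delta)/2\ge(D-\sigma)/2=\sigma.$$

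*Proposition 1(b).* Fix $h$ and $a$. Let $Z$ be the matrix of advantages of $a$, with rows indexed by $a'\ne a$ and columns by types. For almost every table, all square submatrices of $Z$ are nonsingular.

Let $\mu$ be a distribution on types with support $F$ and $Z\mu\ge0$. We claim that $Zy>0$ for some $y\ge0$ supported on $F$. If not, the minimax theorem gives a distribution $q$ on rows, with support $E$, such that $q^\top Z\le0$ on $F$. Then $q^\top Z\mu=0$, which forces $q^\top Z=0$ on $F$ and $Z\mu=0$ on $E$. The submatrix $Z_{E,F}$ then has both a left and a right null vector. Its rank is below $\min\{|E|,|F|\}$, a contradiction.

Taking $\chi$ proportional to $y/\mu$ on $F$ shows that
$$\max\Big\{\max_{a'}(-Z\mu)_{a'},\ \max_{0\le\chi\le1}\min_{a'}\big(Z(\chi\mu)\big)_{a'}\Big\}$$
is positive on the whole simplex. This function of $\mu$ is continuous. Any $\sigma>0$ below its minimum over $\mu$, $h$ and $a$ satisfies (N). ∎

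*Lemma 2.* For a distribution $q$ on $\mathcal A\setminus\{a\}$, put $y_q=\sum_{a'}q_{a'}\Delta^{a'}$ and
$$\Phi(q)=\mathbb E_\mu\max_{c\in[0,1]}\big(cy_q-\sigma c^2/2\big).$$
The maximizer is $c=\chi_q$, and $\Phi$ is differentiable with partial derivatives $\mathbb E_\mu[\chi_q\Delta^{a'}]$. Substituting the function $\chi$ from (N) gives $\Phi\ge\sigma/2$.

At a minimizer $q$ of $\Phi$, every partial derivative is at least the $q$-average of the partial derivatives. That average is $\mathbb E_\mu[\chi_qy_q]\ge\Phi(q)\ge\sigma/2$. ∎

### A.2 Proof of Lemma 3

For $\tau$ of length $h$, let $\rho(\tau)=\prod_{i=1}^h(1-\delta(\tau_i))$.

**Step 1: persuasiveness.** Flagged recommendations are optimal outcome by outcome. Consider an unflagged history $\tau$ of length $h$ in a cell $C$, and a deviation $a'\ne a_h$. The only consequence of the certificate used in this step is
$$\sum_{\tau'\in C}\sup_{f\in\mathcal F_h}\big|P_K[\tau';f]-Q_K[\tau';f]\big|\le e(C).\tag{4}$$
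The receiver's unnormalized gain from obeying is
$$\rho(\tau_{h-1})\big[(1-\delta)P_K[\tau;\Delta^{a'}]+\delta I\big],\tag{5}$$
where $I$ is the contribution of corrections.

- Under (N), $I=P_K[\tau;\chi_\tau\Delta^{a'}]$.
- Under (R), a correction recommends $a_h$ only where it is optimal, and always does so on $\mathcal W_{h,a_h}$. Conditioning on $x_{h-1}$ gives $I\ge\sigma\sum_{\tau'\in C}P_K[\tau';1]$.

If $\delta=1$, then $I\ge0$ and (5) is nonnegative.

If $\delta<1$, then $e(C)\le z<\sigma m/4$. By (1) and (4) under (N), and by (4) under (R), we get $I\ge\sigma m/4$. Also $P_K[\tau;\Delta^{a'}]\ge-z$. The bracket in (5) is therefore at least $-z+\delta\sigma m/4=0$.

**Step 2: changing the model.** Let $N_h$ be the event that $\hat\pi$ is in normal mode at step $h$ and makes no correction there. Let $N_0$ be the sure event. For $R\in\{P,Q\}$,
$$\mathbb E_R^{\hat\pi}[f(x_h)\mathbf 1_{N_h}]=\sum_{|\tau|=h}\rho(\tau)R_K[\tau;f].$$
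Define
$$W_R=\sum_{h=0}^H\mathbb E_R^{\hat\pi}[\bar w_h(x_h)\mathbf 1_{N_h}],\qquad L_R=\sum_{h=0}^H\mathbb E_R^{\hat\pi}[\mathbf 1_{K_h^c}(x_h)\mathbf 1_{N_h}].$$
Since $\rho$ is nonincreasing along a history, (C2) gives, for each $h$,
$$\sum_{|\tau|=h}\rho(\tau_{h-1})e(\tau)\le\kappa\sum_{j<h}\sum_{|\tau'|=j}\rho(\tau')Q_K[\tau';\bar w_j]\le\kappa W_Q.\tag{6}$$
By (C1), for $f\in\mathcal F_h$,
$$\big|\mathbb E_P^{\hat\pi}[f(x_h)\mathbf 1_{N_h}]-\mathbb E_Q^{\hat\pi}[f(x_h)\mathbf 1_{N_h}]\big|\le\kappa W_Q.\tag{7}$$

Write $\bar B=\mathbb E_P^{\hat\pi}[B]$, so that $W_P\le\bar B$ and $L_P\le\bar B/\alpha$. The terms with $h=0$ do not depend on the model. Using (7) with $f=\bar w_h/\alpha$ gives $W_Q\le W_P+\alpha\kappa HW_Q=W_P+W_Q/2$. Using it with $f=\mathbf 1_{K_h^c}$ gives $L_Q\le L_P+\kappa HW_Q$. Hence
$$W_Q\le2\bar B,\qquad L_Q\le4\kappa H\bar B.$$

**Step 3: corrections are rare.** Under $Q$, the probability of a correction is
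$$c_Q=\sum_h\sum_{|\tau|=h}\rho(\tau_{h-1})\delta(\tau)Q_K[\tau;1].$$
In each cell, $\rho(\tau_{h-1})$ is constant and $\delta m\le4z/\sigma$.

The quantity $-Q_K[\tau;\Delta^{a'}]$ exceeds $-Q[\tau;\Delta^{a'}]$ by at most the probability, under $Q$ and $\pi$, that the history is $\tau$ and some $x_j$ with $j<h$ is unknown. Split this event by the first such $j$ and use $\rho(\tau_{h-1})\le\rho(\tau_j)$. For each $h$, the weighted sum of these probabilities is then at most $L_Q$. Together with (6), this gives
$$c_Q\le\frac4\sigma\big(\operatorname{Vio}_Q(\pi)+\kappa HW_Q+HL_Q\big)\le\frac4\sigma\big(\operatorname{Vio}_Q(\pi)+6\kappa H^2\bar B\big).$$

**Step 4: value.** Under $Q$, the policies $\pi$ and $\hat\pi$ can be coupled to agree on $N_h$. This event fails with probability at most $c_Q+L_Q$. Therefore
$$J_Q(\pi)\le\sum_h\mathbb E_Q^{\hat\pi}[v_h^Q\mathbf 1_{N_h}]+H(c_Q+L_Q).$$
By (7) and $|v_h^P-v_h^Q|\le\min\{1,w_h\}$, the sum is at most $J_P(\hat\pi)+\bar B+\kappa HW_Q$. The total coefficient of $\bar B$ is at most
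$$24\kappa H^3/\sigma+4\kappa H^2+2\kappa H+1\le\Lambda.\qquad∎$$

### A.3 Proof of Lemma 4

For the mean $\hat p$ of $n$ Bernoulli$(p)$ samples, Chernoff's bound gives $n\,\mathrm{kl}(\hat p\|p)\le\iota$ except with probability $2e^{-\iota}$. Also $\mathrm{kl}(\hat p\|p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over $h,x,\omega$ and $n\le T$ proves the first claim.

Let $P,Q\in\mathcal C$ and $x\in K_h$, and put $r=2\sqrt{\iota/n_h(x)}$. Then
$$|P_{h+1}-Q_{h+1}|(\omega\mid x)\le\varepsilon_{h+1}(\omega\mid x):=2r\sqrt{Q_{h+1}(\omega\mid x)}+r^2.$$
Since $w_h(x)=3r\sqrt{|\Omega|}\le1$, we have $\sum_\omega\varepsilon_{h+1}(\omega\mid x)\le w_h(x)\le\alpha$.

The quantity $Q_K[\tau;f]$ is a sum over outcome paths. Each summand is the product of kernel entries $Q_1\cdots Q_h$, the value of $f$, and a nonnegative weight that does not depend on the model. Define $e_j(\tau)$ by the same sum with $f=1$ and with the kernel entries replaced by
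$$Q_1\cdots Q_j\;\varepsilon_{j+1}\;(Q_{j+2}+\varepsilon_{j+2})\cdots(Q_h+\varepsilon_h).$$
Summed over $j$, these products telescope to $\prod_i(Q_i+\varepsilon_i)-\prod_iQ_i$. This is at least $|\prod_iP_i-\prod_iQ_i|$, which proves (C1) for all $|f|\le1$. It also shows that $e(\tau)$ is the difference of two forward recursions.

For (C2), sum over the extensions of $\tau'$. The transition out of $x_j$ contributes at most $\bar w_j(x_j)$, and each later transition contributes at most $1+\alpha$. Finally, $(1+\alpha)^H\le2$. ∎

### A.4 Proof of Lemma 5

For each nonempty history $\tau$, let $\lambda(\tau,\cdot)$ be $2HT$ times a distribution on $\mathcal A$. Put $\eta=1/(HT|\mathcal A|)$ and
$$\mathcal L(\pi,\lambda)=J_P(\pi)+\sum_{\tau,a'}\lambda(\tau,a')P[\tau;\Delta^{a'}]+\eta\operatorname{Ent}(\pi).$$
Here $\operatorname{Ent}(\pi)$ is the expected sum of the entropies of the recommendation distributions, so $0\le\eta\operatorname{Ent}\le1/T$.

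For fixed $\lambda$, backward induction maximizes $\mathcal L$. Starting from $V_{H+1}=0$, with no integral at $h=H$, set
$$q_h(\tau_{h-1},\omega,a)=v_h^P(x)+\sum_{a'}\lambda(\tau_h,a')\Delta^{a'}(x)+\int V_{h+1}(\tau_h,\cdot)\,dP_{h+1}(\cdot\mid x),\qquad V_h=\eta\log\sum_ae^{q_h/\eta},$$
where $x=(\omega,a)$ and $\tau_h=(\tau_{h-1},s(\omega),a)$. The maximizer is $\pi^\lambda_h\propto e^{q_h/\eta}$. We have $|V_h|\le4H^2T$, and the first and last terms of $q_h$ are linear in $\psi(x)$. Hence $\pi^\lambda\in\Pi$.

The recursion shows that $\Phi(\lambda)=\max_\pi\mathcal L(\pi,\lambda)$ is differentiable. The affine function $\mathcal L(\pi^\lambda,\cdot)$ lies below $\Phi$ and touches it at $\lambda$, so it is the tangent there. A minimizer $\lambda^*$ of $\Phi$ therefore also minimizes $\mathcal L(\pi^{\lambda^*},\cdot)$. With $\pi=\pi^{\lambda^*}$,
$$\Phi(\lambda^*)=J_P(\pi)-2HT\operatorname{Vio}_P(\pi)+\eta\operatorname{Ent}(\pi).$$
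Substituting persuasive base policies into $\mathcal L$ gives $\Phi(\lambda^*)\ge V^*$. Both claims follow, since $J_P\le H$ and $V^*\ge0$. ∎

### A.5 Proof of Lemma 6

We first cover the tests in the supremum norm.

- Softmax rules are Lipschitz in $|\mathcal A|(d+|\mathcal A|)$ bounded parameters.
- The function $\chi_q$ is $1/\sigma$-Lipschitz in $q$ for the $\ell_1$ norm.
- There are at most $|\mathcal G|$ pairs $(w,K)$.
- For each $K$, the admissible functions $\mathbf 1_K\langle\psi,y\rangle$ form the unit ball of a normed space of dimension at most $d$. This ball has an $\epsilon$-net of size $(3/\epsilon)^d$, whatever the norms of the vectors $y$.

So the tests have a fixed $1/T$-net of log-size $O((d+|\mathcal A|)^2\iota)$.

For a test $g$, the norm in the definition of $\mathcal C$, evaluated at the true model, is at most
$$\textstyle\sqrt d+\big\|\sum_{i<t}\psi(x_{h-1}^i)\zeta_i\big\|_{\Gamma_{h-1}^{-1}},\qquad \zeta_i=g(\omega_h^i)-\int g\,dP_h(\cdot\mid x_{h-1}^i).$$
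Replacing $g$ by its nearest net point changes the second term by at most 2. Now (F2) and a union bound over the net and over $h$ prove the first claim.

The bound for tests follows by Cauchy–Schwarz. Two parameters $\gamma,\gamma'$ that match the observed utilities satisfy $\|\gamma-\gamma'\|_{\Gamma_h}=\|\gamma-\gamma'\|\le2\sqrt d\le2\beta$. This gives the bound for utilities. ∎

### A.6 Proof of Theorem 3

Let $n=2^k$ and $\eta=\min\{1/4,\ n/(8\sqrt T)\}$.

**The models.** An outcome is $(y,b,r,s)\in\{0,1\}^k\times\{0,1\}^3$, with public part $s$.

- The pair $(y,b)$ is uniform at step 1, is redrawn at step $k+1$, and is otherwise constant. Let $Y\in\{0,1\}^{2k}$ concatenate the two values of $y$. From now on, $b$ denotes the second value of that bit.
- In model $P^0$ the redraw is uniform. Model $P^j$, for $j\in\{0,1\}^{2k}$, differs only in that $b=1$ has probability $1/2-\eta$ when $Y=j$.
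- For $h\le2k$, the bit $r_h$ is fresh and fair, and $s_{h+1}=r_h\oplus Y_h$. We set $s_1=0$. The last bit $r_H$ equals $b$ with probability $3/4$.

Every receiver has utility $\mathbf 1\{a=r_h\}$. The sender shares this utility for $h<H$, and gets $\mathbf 1\{a=1\}$ at step $H$.

Condition (R) holds with $p_0=1/4$ and $D=1$, and (N) holds by Proposition 1(a). Under $P^0$, recommending $r_1,\dots,r_{2k}$ and then 1 is persuasive, so $V^*=H$.

**One policy.** Suppose a policy is persuasive under $P^j$ for every $j$ in a set $\mathcal J$, and let the receivers obey. Let $F$ be the event that the sender earns 0 at some step. Put $\hat Y_h=a_h\oplus s_{h+1}$ and $G_j=\{\hat Y=j,\ a_H=1\}$.

The last receiver observes $G_j$. So for $j\in\mathcal J$,
$$\mathbb E_{P^j}[(2r_H-1)\mathbf 1_{G_j}]\ge0,\qquad\text{whereas}\qquad\mathbb E_{P^j}[(2r_H-1)\mathbf 1\{Y=j\}]=-\eta/n^2.$$
Outside $F$, the events $G_j$ and $\{Y=j\}$ coincide. The likelihood ratio of $P^j$ to $P^0$ is at most $3/2$. Hence
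$$\eta/n^2\le\tfrac32\big(P^0(F,\,Y=j)+P^0(F,\,\hat Y=j)\big).$$
Summing over $\mathcal J$ gives
$$H-J_{P^0}\ \ge\ P^0(F)\ \ge\ \frac{\eta|\mathcal J|}{3n^2}.\tag{8}$$

For $\eta=1/4$, all the kernels are within $2^{-k}$ of those of $P^0$ in total variation, yet robustness to all of them costs at least $1/12$. This is the exponential sensitivity stated in Section 1.

**Learning.** Run the algorithm with receivers forced to obey. Let $E_0$ and $E_j$ be the events that all $T$ policies are persuasive under $P^0$ and under $P^j$, respectively. Forced and actual play agree until the first unpersuasive policy. So $P^0(E_0)\ge0.9$ and $P^j(E_j)\ge0.9$.

The Kullback–Leibler divergence from the forced run under $P^0$ to that under $P^j$ is at most
$$\frac T{n^2}\,\mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12-\eta\big)\le\frac{8T\eta^2}{3n^2}\le\frac1{24}.$$
By Pinsker's inequality, $P^0(E_0\cap E_j)\ge0.65$ for every $j$. On $E_0$ the forced run is the actual run, and elsewhere the regret is nonnegative. By (8), the expected regret under $P^0$ is at least $0.65\,\eta T/3\ge\eta T/5$. Since $|\Omega|=8n$, this is the stated bound. ∎

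### A.7 Proof of Theorem 4

We combine Scheffé tests [6] with the classical halving argument. The outcome trajectories of different episodes are i.i.d., and the sender observes them.

**Elimination.** For each pair of models, fix an event that attains the total variation distance between their trajectory laws. Put $\epsilon_1=1$ and $\epsilon_t=\sqrt{\log(2|\mathcal P|^2T^2)/(2(t-1))}$ for $t>1$.

Before each episode $t>1$, delete every model that assigns to one of these events a probability more than $\epsilon_t$ from its empirical frequency. By Hoeffding's inequality, $P$ is never deleted in this way, except with probability $1/T$. Any two surviving models are within $2\epsilon_t$ in total variation. If no model survives, use truthful mode.

**Policy.** Let $Q$ be the survivor with the largest optimal value. Let $\pi$ be a base policy that is persuasive under $Q$ and within $1/T$ of that value. Declare all pairs known. For a cell $C$ and a survivor $R$, put
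$$e_R(C)=\sum_{\tau\in C}\sup_{|f|\le1}\big|R[\tau;f]-Q[\tau;f]\big|.$$
Run the guard with $e(C)$ equal to the lower median of $e_R(C)$ over the survivors. If a receiver disobeys in a cell $C$, finish the episode in truthful mode and delete every $R$ with $e_R(C)\le e(C)$.

**Refusals.** By Step 1 of A.2, disobedience in $C$ implies that (4) fails, so $e_P(C)>e(C)$. The deletion therefore keeps $P$ and removes at least half of the survivors. While $P$ survives, this happens at most $\log_2|\mathcal P|$ times.

**Regret.** For each $h$ and each survivor $R$, the numbers $e_R(C)$ sum to at most $4\epsilon_t$ over the cells of length $h$. A median is at most twice the mean, so the numbers $e(C)$ sum to at most $8\epsilon_t$. Here $z=e$, and thus the probability of a correction under $Q$ is at most $32H\epsilon_t/\sigma$.

While $P$ survives, it follows that
$$J_P(\hat\pi)\ge J_Q(\hat\pi)-2H\epsilon_t\ge V^*-\frac1T-\frac{32H^2\epsilon_t}\sigma-2H\epsilon_t.$$
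Episodes with a refusal cost at most $H\min\{T,\log_2|\mathcal P|\}\le H\sqrt{T\log_2|\mathcal P|}$ in expectation. The event that $P$ is deleted costs at most $H$ in expectation. Summing over $t$ proves the theorem. ∎
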